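# Two-Sided Satisfiability Modulo Counting Has No Efficient Deterministic Black-Box Solver, Even With a 2QBF Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfiability Modulo Counting (SMC) asks for a decision that satisfies a Boolean combination of threshold conditions on model counts. Li, Jiang, and Xue approximate it with one randomized SAT call, provided that counts are only bounded from below. We determine what it takes to remove this proviso and the randomness, for algorithms that treat the counted formulae as black boxes. Either one can be removed by passing from a SAT oracle to a 2QBF oracle. We prove that they cannot be removed together. With $n$ decision variables, $2n$ counted variables, one lower-bound predicate and one upper-bound predicate, every deterministic constant-factor algorithm with a 2QBF oracle has query cost $\Omega(2^{n/2}/\sqrt n)$. This holds even if it can also count exactly at any decision it names. With randomness, two 2QBF calls of polynomial size suffice and never give a wrong answer. We also find the exact quantifier level needed for every fixed Boolean combination of predicates, with and without randomness, and give applications to outcome targeting and privacy verification.

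## 1 Introduction

Reductions to satisfiability let logic solvers answer probabilistic questions. Satisfiability Modulo Counting (SMC) is a general language for such questions (Fredrikson and Jha 2014; Li, Jiang, and Xue 2024). It searches for a decision under which a Boolean formula, the *skeleton*, is true. Each atom of the skeleton compares a model count with a threshold.

The XOR-SMC algorithm of Li, Jiang, and Xue (2024) approximates SMC with a single SAT call by substituting random XOR tests for the atoms. Its guarantee covers a relaxed problem, in which counts can be required to be large but not to be small. Planning often needs both. A shelter plan should offer many evacuation routes, and it should fail in few disaster scenarios. It is natural to ask whether the guarantee extends to such problems, and whether the random choices can be avoided.

Classical hashing handles each request separately, at the price of one more quantifier (Sipser 1983; Stockmeyer 1985). A 2QBF oracle decides formulae with prefix $\exists\forall$. With it, one can solve the two-sided problem using randomness, or the one-sided problem deterministically. One can also approximate any single count from both sides deterministically. This suggests that a 2QBF oracle should solve two-sided SMC deterministically too.

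We prove that ***every deterministic black-box algorithm for two-sided SMC with a 2QBF oracle has exponential cost***. The failure is close to total. Suppose there are $n$ decision variables and $m$ counted variables, and we maximize one count subject to a second count being zero. Then a deterministic algorithm of cost $t$ cannot tell an optimum of at most $t+1$ from an optimum above $2^m/(4t)$, as long as $80t^2(n+m)\le 2^n$ and $2t\le 2^m$. The algorithm may be adaptive and may call an exact model counter on individual decisions.

This bound yields the classification in Table 1. A skeleton $\phi$ has a *window* if there are vectors $\mathbf a\le\mathbf a'\le\mathbf a''$, ordered coordinatewise, on which $\phi$ takes the values $0,1,0$.

| Non-constant skeleton $\phi(\mathbf b)$ | Example | Randomized | Deterministic |
|---|---|---|---|
| monotone | $b_1\wedge b_2$ | $\Sigma_1$ | $\Sigma_2$ |
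| not monotone, no window | $b_1\vee\neg b_2$ | $\Sigma_2$ | $\Sigma_2$ |
| has a window | $b_1\wedge\neg b_2$ | $\Sigma_2$ | $\boldsymbol{\Sigma_3}$ |

*Table 1: The lowest level $\Sigma_d$, $d\ge1$, at which a black-box algorithm of polynomial cost achieves a constant approximation. $\Sigma_1$ is SAT and $\Sigma_2$ is 2QBF. XOR-SMC occupies the top-left entry. The bold entry is our main result, and the others follow by standard arguments.*

The idea of the proof is to hide a feasible decision among decoys. A decoy has many models but violates the upper bound, and the evidence for this violation is hard to find. We show that a 2QBF certificate cannot force the remaining decisions to have many models. Nor can it force all of them to have few, because it cannot exempt the decoys. The same certificates therefore survive on a feasible instance and on an infeasible one.

We apply the bound to steering a probability toward a target and to verifying differential privacy. The black-box restriction matters: for explicitly given circuits, standard hardness assumptions remove the randomness (Klivans and van Melkebeek 2002). Proposition 9 gives what we can prove in that setting.

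## 2 Preliminaries

### 2.1 Optimization over Model Counts

Hashing with NP oracles has been used for marginal MAP (Xue et al. 2016), maximum model counting (Fremont, Rabe, and Seshia 2017), relaxed SMC (Li, Jiang, and Xue 2024) and Pareto frontiers (Li, Jiang, and Xue 2026). These methods use the counted formulae only by copying them into oracle queries, so they are black-box in our sense. Exact solvers based on knowledge compilation (Li, Jiang, and Xue 2025) are not.

### 2.2 Approximate Counting and Quantifiers

The class SBP consists of the languages for which some model count is at least a given threshold on yes-inputs and at most half that threshold on no-inputs (Böhler, Glaßer, and Meister 2006). Hirsch and Volkovich (2025) give a recent account of its power as an oracle.

Stockmeyer (1985) showed that deterministic black-box approximate counting is possible with a $\Sigma_2$ oracle but not with an NP oracle. The closest lower bounds to ours are oracles with $\mathrm{AM}\not\subseteq\Sigma_2^p$ (Santha 1989; see also Ko 1990) and with $\mathrm{SBP}\not\subseteq\Sigma_2^p$ (Böhler, Glaßer, and Meister 2006). Both classes lie in $\Pi_2^p$, so those hard problems are still decided by one deterministic 2QBF call.

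Lower bounds against adaptive 2QBF calls are known for other problems, such as formulae with three alternating quantifiers (Håstad 1986) and strong range avoidance (Korten and Pitassi 2024). We know of none for a search over approximate counts of quantifier-free formulae. Corollary 5 states our separation in terms of classes.

We use the following consequence of the satisfiability coding lemma. The *width* of a CNF is the size of its largest clause.

**Lemma 1** (Paturi, Pudlák, and Zane 1999). *A CNF of width at most $t$ on $N$ variables has at most $2^{N-j/t}$ satisfying assignments at which $j$ or more single-variable flips each falsify it.*

### 2.3 XOR Counting

For $f:\{0,1\}^n\times\{0,1\}^m\to\{0,1\}$, write $\#f(\mathbf x)=\sum_{\mathbf y}f(\mathbf x,\mathbf y)$. Our upper bounds use an XOR test that errs in one direction only. Appendix A recalls its proof.

**Lemma 2** (Sipser 1983; Stockmeyer 1985). *Let $0\le\alpha<\beta$ be integers with $\beta\ge(1+\varepsilon)\alpha$, where $0<\varepsilon\le1$, and let $s\ge1$ be an integer. In time polynomial in $n,m,s,1/\varepsilon$ and $\log\beta$, one can build an existentially quantified circuit $\Gamma(\mathbf x,\mathbf h)$ with $f$-gates such that:*

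- *If $\#f(\mathbf x)\ge\beta$, then $\Gamma(\mathbf x,\mathbf h)$ is true for every $\mathbf h$.*
- *If $\#f(\mathbf x)\le\alpha$, then $\Gamma(\mathbf x,\mathbf h)$ is true for at most a $2^{-s}$ fraction of all $\mathbf h$.*

For non-integer thresholds, we round $\alpha$ down and $\beta$ up.

## 3 Problem Formulation

An instance consists of a skeleton $\phi$, functions $f_1,\dots,f_k$ as above, and integers $0\le q_i\le m$. The full SMC problem asks whether some $(\mathbf x,\mathbf b)$ satisfies

$$\phi(\mathbf x,\mathbf b)\wedge\bigwedge_{i=1}^k\big[\,b_i\Leftrightarrow \#f_i(\mathbf x)\ge2^{q_i}\big].$$

The relaxed problem has $\Rightarrow$ in place of $\Leftrightarrow$. This amounts to replacing $\phi$ by its upward closure in $\mathbf b$, which is monotone.

For a real number $\gamma$, call $(\mathbf x,\mathbf b)$ a *$\gamma$-solution* if $\phi(\mathbf x,\mathbf b)$ holds and, for all $i$,

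$$b_i=1\ \Rightarrow\ \#f_i(\mathbf x)\ge2^{q_i+\gamma},\qquad b_i=0\ \Rightarrow\ \#f_i(\mathbf x)<2^{q_i-\gamma}.$$

Fix a rational constant $c>0$ throughout. An algorithm *approximates* SMC if it returns True whenever there is a $c$-solution and False whenever there is no $(-c)$-solution. A randomized algorithm must do so with probability at least $2/3$.

A black-box *$\Sigma_d$ algorithm* knows the whole instance except the functions $f_i$. It learns about them through adaptive queries of two kinds.

- A *global query* asks whether a closed formula is true. The formula has at most $d$ alternating quantifier blocks, starting with $\exists$, followed by a Boolean circuit with $f_i$-gates. The query costs one plus the number of quantified variables and $f_i$-gates.
- A *local query* names one decision $\mathbf x$. It asks any question about $f_1(\mathbf x,\cdot),\dots,f_k(\mathbf x,\cdot)$ whose answer "yes" is preserved when models are deleted. The query costs one.

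The question "is $\#f_i(\mathbf x)\le\theta$?" is local, so the algorithm has an exact model counter for individual decisions. Formulae starting with $\forall$ are decided by negation, and witnesses can be recovered with polynomially many further queries.

An algorithm has *cost* $t$ if the costs of its queries total at most $t$ on every run. All other computation is free. Our upper bounds use neither this freedom nor local queries. XOR-SMC is a randomized $\Sigma_1$ algorithm of polynomial cost.

## 4 The Lower Bound

Randomized $\Sigma_2$ algorithms solve the problem efficiently, so no fixed input distribution is hard. The hard instances must depend on the algorithm. We draw a random interval of instances and select the algorithm's lexicographically first run within that interval. We then delete models to make the instance infeasible, and restore the models of one decision to make it feasible. Neither step changes the run.

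**Theorem 3.** *Let $\mathcal A$ be a $\Sigma_2$ algorithm with cost $t\ge1$ and $r\ge0$ random bits, whose black boxes are two functions $f,g:\{0,1\}^n\times\{0,1\}^m\to\{0,1\}$. Put $\ell=2^rt$. Suppose that*

$$2^n\ge80\,t\ell\,(n+m),$$

*and let $R$ be a power of two with $1\le R\le2^m/(2t)$. Then there are functions $f^0,f^1,g$ and a decision $\mathbf x^*$ such that:*

- *Every $\mathbf x$ has either $\#f^0(\mathbf x)=\#g(\mathbf x)=R$, or $\#f^0(\mathbf x)\le\ell+1$ and $\#g(\mathbf x)=0$.*
- *$f^1$ agrees with $f^0$ at all decisions other than $\mathbf x^*$, while $\#f^1(\mathbf x^*)=R$ and $\#g(\mathbf x^*)=0$.*
- *For every value of its random bits, $\mathcal A$ receives the same answers on $(f^0,g)$ and on $(f^1,g)$.*

The proof borrows three ideas. The records below follow the usual conversion of oracle algorithms to decision lists (see Göös et al. 2019). Claim 1 is a limit argument in the tradition of Baker and Selman (1979), Santha (1989), and Håstad, Jukna, and Pudlák (1995). Claim 2 rests on Lemma 1. What we add is the decoy construction, which makes both claims hold on a single interval for all records at once.

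*Proof.* Let $N=2^n$ and $M=2^m/R\ge2t$. Write $\mathbf y=(u,v)\in[R]\times[M]$. An *$f$-cell* is a triple $(\mathbf x,u,v)$, and a *$g$-cell* is a pair $(\mathbf x,v)$. A set $A$ of cells defines an input by

$$f(\mathbf x,u,v)=1\iff(\mathbf x,u,v)\in A,\qquad g(\mathbf x,u,v)=1\iff(\mathbf x,v)\in A.$$

We regard cells as Boolean variables and $A$ as an assignment to them.

**Records.** Run $\mathcal A$ on all $2^r$ values of its random bits, one after another. This is a deterministic algorithm of cost $\ell$ in which each query has at most $t$ black-box gates.

A *record* consists of the answer sequence of this algorithm on some input, together with an assignment to the existential variables of each global query answered yes. A set $A$ *fits* the record if every query answered yes is true on $A$, with the recorded assignment in the case of a global query. Queries answered no impose no condition.

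Order the records lexicographically by answer sequence, with yes before no, and break ties arbitrarily. Records have three properties.

(R1) *There are at most $2^\ell$ records.* Listing the answers and assignments in the order they occur gives a prefix-free encoding with at most $\ell$ bits.

(R2) *Fitting a record means satisfying a CNF $\Psi$ of width at most $t$, together with local conditions on a set $Q$ of at most $\ell$ decisions. The local conditions are preserved by deleting cells.* Indeed, once all quantified variables of a global query are fixed, its circuit reads at most $t$ cells adaptively. It is therefore a CNF of width at most $t$. Let $\Psi$ be the conjunction of these CNFs over all universal assignments and all global queries answered yes.

(R3) *The first record that $A$ fits carries the true answer sequence on $A$.* The set $A$ fits the record formed by its true answers and valid witnesses. Any earlier answer sequence first departs from the true one by saying yes to a query that is false on $A$. So $A$ fits no record with that sequence.

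**The random interval.** For each decision $\mathbf x$, make the following choices, all independently.

- Choose a set $S_{\mathbf x}$ containing, for each $u\in[R]$, one cell $(\mathbf x,u,v)$ with $v$ uniform.
- Choose a uniform $g$-cell $z_{\mathbf x}=(\mathbf x,v)$.
- Choose a fair bit $\sigma_{\mathbf x}$. Call $\mathbf x$ a *decoy* if $\sigma_{\mathbf x}=1$ and *open* otherwise.

Define

$$D=\bigcup_{\mathbf x\text{ decoy}}\big(S_{\mathbf x}\cup\{z_{\mathbf x}\}\big),\qquad P=\bigcup_{\mathbf x\text{ open}}S_{\mathbf x},\qquad \mathcal I=\{A: D\subseteq A\subseteq D\cup P\}.$$

**Claim 1:** *Fix a CNF $\Psi$ of width at most $t$. Except with probability at most $2^{-\ell-2}$, every $A\in\mathcal I$ that satisfies $\Psi$ has a subset $C\subseteq A\setminus D$ such that $|C|\le\ell+1$ and $D\cup C$ satisfies $\Psi$.*

Condition on $\sigma$ and $D$. Build a tree whose nodes are sets of cells, with root $\emptyset$. A node $C$ is a leaf if $D\cup C$ satisfies $\Psi$ or if $|C|=\ell+2$. Otherwise, take the first clause violated by $D\cup C$, and give $C$ a child $C\cup\{a\}$ for each cell $a$ occurring positively in that clause. Every such cell lies outside $D\cup C$.

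The tree depends only on $\Psi$ and $D$. It has at most $t^{\ell+2}$ nodes of size $\ell+2$. Each of them is contained in $P$ with probability either $0$ or $M^{-\ell-2}$. Hence none is contained in $P$, except with probability at most $(t/M)^{\ell+2}\le2^{-\ell-2}$. Assume that none is.

Let $A\in\mathcal I$ satisfy $\Psi$. Walk down from the root while maintaining $C\subseteq A\setminus D$. Suppose $D\cup C$ violates the selected clause. All cells occurring negatively in that clause then lie in $D\cup C\subseteq A$. Since $A$ satisfies the clause, it contains a cell occurring positively in it, and we move to the corresponding child.

The walk stays inside $P$, so it never reaches size $\ell+2$. It therefore ends at a node $C$ for which $D\cup C$ satisfies $\Psi$. This proves Claim 1.

**Claim 2:** *Fix a CNF $\Psi$ of width at most $t$ and a set $Q$ of at most $N/8$ decisions. Let $E$ be the event that $D$ satisfies $\Psi$, but $D\cup S_{\mathbf x}$ violates $\Psi$ for every open $\mathbf x\notin Q$. Then $\Pr(E)\le3\cdot2^{-N/(16t)}$.*

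Let $E_0$ be the event that $E$ holds and at least $N/4$ decisions are open. By Hoeffding's inequality, $\Pr(E)\le\Pr(E_0)+e^{-N/8}$.

Let $E_1$ be the event that $D$ satisfies $\Psi$ and that $D\cup S_{\mathbf x}\cup\{z_{\mathbf x}\}$ violates $\Psi$ for at least $N/16$ open decisions $\mathbf x$. We first show that $\Pr(E_0)\le2\Pr(E_1)$.

Condition on everything except the cells $z_{\mathbf x}$ of the open decisions. This determines whether $E_0$ holds. Suppose it does. There are at least $N/8$ open decisions outside $Q$. For each of them, select a clause violated by $D\cup S_{\mathbf x}$. Adding $z_{\mathbf x}$ leaves that clause violated unless $z_{\mathbf x}$ occurs in it, which has probability at most $t/M\le1/2$. These events are independent across $\mathbf x$. With probability at least $1/2$, the clause stays violated for at least half of these decisions, and then $E_1$ holds.

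To bound $\Pr(E_1)$, condition instead on all $S_{\mathbf x}$ and all $z_{\mathbf x}$. The value of each cell in $D$ is now either the constant $0$ or one variable $\sigma_{\mathbf x}$. So "$D$ satisfies $\Psi$" is a CNF of width at most $t$ in the $N$ uniform bits $\sigma$. Flipping $\sigma_{\mathbf x}$ at an open decision turns $D$ into $D\cup S_{\mathbf x}\cup\{z_{\mathbf x}\}$. Lemma 1 therefore gives $\Pr(E_1)\le2^{-N/(16t)}$. Altogether,

$$\Pr(E)\le2\cdot2^{-N/(16t)}+e^{-N/8}\le3\cdot2^{-N/(16t)}.$$

This proves Claim 2.

**Combining the claims.** Apply Claim 1 to the CNF of every record. By (R1), the total failure probability is at most $1/4$.

Next, for every record and every set $C$ of at most $\ell+1$ $f$-cells, let $\Psi_C$ be the record's CNF with the cells of $C$ set to true. Apply Claim 2 to $\Psi_C$ and the record's set $Q$, which has size at most $\ell\le N/8$. There are at most $2^{(n+m+1)(\ell+1)}$ sets $C$. Since $n+m\ge2$,

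$$\ell+(n+m+1)(\ell+1)+3\le2\ell(n+m)+6\ell\le5\ell(n+m)\le\frac N{16t}.$$

The total failure probability is thus at most $3/8$. As $1/4+3/8<1$, we can fix an outcome for which all these applications succeed.

Take the first record that is fitted by any member of $\mathcal I$, and let $A\in\mathcal I$ fit it. Claim 1 gives a set $C\subseteq A\setminus D$ of at most $\ell+1$ $f$-cells such that

$$A^0=D\cup C$$

satisfies the record's CNF. Since $A^0\subseteq A$, it also meets the local conditions. So $A^0$ fits the record.

Now $D$ satisfies $\Psi_C$. Claim 2 gives an open decision $\mathbf x^*\notin Q$ such that

$$A^1=D\cup C\cup S_{\mathbf x^*}$$

satisfies the record's CNF. The local conditions do not involve $\mathbf x^*$, so $A^1$ also fits the record.

Both sets lie in $\mathcal I$, so neither fits an earlier record. By (R3), they produce the same answers. Let $(f^0,g)$ and $(f^1,g)$ be the inputs they define. Every decoy has both counts equal to $R$. Every open decision has $\#g=0$ and $\#f^0\le|C|\le\ell+1$. Finally, $\#f^1(\mathbf x^*)=|S_{\mathbf x^*}|=R$, because $C\subseteq P$. ∎

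Taking $r=0$ and the largest admissible $R$ gives the gap between $t+1$ and $2^m/(4t)$ stated in the introduction. The theorem also covers every skeleton with a window.

**Corollary 4.** *Let $\phi(\mathbf b)$ have a window, let $m=2n$, and let all $q_i=n$. For large $n$, every $\Sigma_2$ algorithm that approximates SMC with cost $t$ and $r$ random bits satisfies*

$$2^rt^2>\frac{2^n}{240\,n}.$$

*In particular, deterministic algorithms need cost $\Omega(2^{n/2}/\sqrt n)$, and algorithms of polynomial cost need $n-O(\log n)$ random bits.*

*Proof.* Let $\mathbf a\le\mathbf a'\le\mathbf a''$ be the window. Set $f_i\equiv1$ if $a_i=1$, $f_i=f$ if $a_i<a_i'$, $f_i=g$ if $a_i'<a_i''$, and $f_i\equiv0$ otherwise.

If the inequality fails and $n$ is large, Theorem 3 applies with $R=2^{n+\lceil c\rceil}$, and $\ell+1<2^{n-c}$. Every count is then below $2^{n-c}$ or at least $2^{n+c}$. So each decision forces a single vector $\mathbf b$, the same for $\gamma=c$ and for $\gamma=-c$.

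On $(f^0,g)$, this vector is always $\mathbf a$ or $\mathbf a''$, so there is no $(-c)$-solution. On $(f^1,g)$, the pair $(\mathbf x^*,\mathbf a')$ is a $c$-solution. The algorithm behaves identically on the two inputs, which is a contradiction. ∎

A routine diagonalization, given in Appendix C, turns Theorem 3 into a separation of classes.

**Corollary 5.** *There is an oracle relative to which $\mathrm{NP}^{\mathrm{SBP}}\not\subseteq\mathrm P^{\Sigma_2^p}$.*

## 5 Matching Algorithms

Randomness removes the obstacle, even when wrong answers are forbidden. The reason is that a 2QBF oracle can check whether a given choice of XOR constraints is good for all decisions at once.

Let $0<\eta<1$ and $s=n+\lceil\log_2(k/\eta)\rceil$. Apply Lemma 2 to each $f_i$ twice. Let $\Gamma_i$ be the test for $(\alpha,\beta)=(2^{q_i-c},2^{q_i})$, and let $\Gamma_i'$ be the test for $(2^{q_i},2^{q_i+c})$. Pad their seeds to a common length. Define

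$$\Phi(\mathbf h')=\exists\mathbf x,\mathbf b,\mathbf h:\ \phi(\mathbf x,\mathbf b)\wedge\bigwedge_i\big[b_i\Rightarrow\Gamma_i'(\mathbf x,\mathbf h')\big]\wedge\bigwedge_i\big[\neg b_i\Rightarrow\neg\Gamma_i(\mathbf x,\mathbf h)\big],$$

$$\Delta(\mathbf h')=\exists\mathbf x,\mathbf h:\ \bigvee_i\big[\neg\Gamma_i(\mathbf x,\mathbf h)\wedge\Gamma_i'(\mathbf x,\mathbf h')\big].$$

Both have prenex forms with prefix $\exists\forall$.

> **Algorithm 1**
> 1. Sample $\mathbf h'$ uniformly.
> 2. If $\Phi(\mathbf h')$ is false, return False.
> 3. If $\Delta(\mathbf h')$ is false, return True.
> 4. Return Unknown.

**Theorem 6.** *On every SMC instance, Algorithm 1 makes at most two 2QBF calls, of size polynomial in the instance and in $\log(1/\eta)$. Moreover:*

- *If it returns False, there is no $c$-solution.*
- *If it returns True, there is a $(-c)$-solution.*
- *It returns Unknown with probability at most $\eta$.*

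*Proof.* Suppose $(\mathbf x,\mathbf b)$ is a $c$-solution. If $b_i=1$, then $\Gamma_i'(\mathbf x,\mathbf h')$ holds for every $\mathbf h'$. Since $k2^{-s}<1$, a single $\mathbf h$ falsifies $\Gamma_i(\mathbf x,\mathbf h)$ for all $i$ with $b_i=0$. So $\Phi(\mathbf h')$ is true for every $\mathbf h'$.

Suppose next that $\Delta(\mathbf h')$ is false and that $(\mathbf x,\mathbf b,\mathbf h)$ witnesses $\Phi(\mathbf h')$. If $b_i=0$, then $\Gamma_i(\mathbf x,\mathbf h)$ is false, so $\#f_i(\mathbf x)<2^{q_i}$. If $b_i=1$, the falsity of $\Delta$ implies that no seed falsifies $\Gamma_i$ at $\mathbf x$, so $\#f_i(\mathbf x)>2^{q_i-c}$. Hence $(\mathbf x,\mathbf b)$ is a $(-c)$-solution.

Finally, $\Delta(\mathbf h')$ requires $\Gamma_i'(\mathbf x,\mathbf h')$ to hold for some $i$ and $\mathbf x$ with $\#f_i(\mathbf x)<2^{q_i}$. This has probability at most $k2^{n-s}\le\eta$. ∎

**Theorem 7.** *For every fixed non-constant skeleton $\phi(\mathbf b)$, Table 1 gives the least $d\ge1$ for which a randomized, respectively deterministic, $\Sigma_d$ algorithm of cost $\mathrm{poly}(n,m)$ approximates SMC.*

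*Proof.* Theorem 6 gives a randomized $\Sigma_2$ algorithm for every skeleton. The single query $\forall\mathbf h'\,\Phi(\mathbf h')$ gives a deterministic $\Sigma_3$ algorithm. It is true if there is a $c$-solution. If it is true, any $\mathbf h'$ that falsifies $\Delta$ yields a $(-c)$-solution. Corollary 4 excludes deterministic $\Sigma_2$ algorithms in the last row. Appendix B proves the remaining bounds. ∎

For the basic window, we can identify the parameters that make the problem hard.

**Theorem 8.** *Let $\phi=b_1\wedge\neg b_2$ and $\mu=\min\{n,\ q_1,\ m-q_1,\ m-q_2\}$. The least cost of a deterministic $\Sigma_2$ algorithm that approximates SMC lies between*

$$\Big\lfloor 2^{\mu/2-c-4}/\sqrt{n+m}\Big\rfloor\qquad\text{and}\qquad2^{O(\mu)}\,\mathrm{poly}(n,m).$$

The proof is in Appendix B. Li, Jiang, and Xue (2024) observe that negating $f_i$ reverses an inequality. This is valid for exact SMC, but it shrinks a constant gap to $1+\Theta(2^{q_i-m})$. The terms $m-q_1$ and $m-q_2$ in the upper bound come from this negation. The lower bound shows that the exponential dependence on $\mu$ cannot be avoided.

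Two limitations persist when the algorithm may read circuits for the $f_i$. The first is a direct reduction. The second adapts a collapse argument of Aydınlıoğlu and van Melkebeek (2012). Both are proved in Appendix C.

**Proposition 9.** *Suppose that the $f_i$ are given as circuits.*

- *For every non-monotone $\phi(\mathbf b)$, approximating SMC is $\Sigma_2^p$-hard. So the guarantee of XOR-SMC extends to no such skeleton unless $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*
- *If a deterministic polynomial-time algorithm with a 2QBF oracle approximates SMC for $b_1\wedge\neg b_2$, then some language in $\mathrm{EXP}^{\Sigma_2^p}$ has no polynomial-size unambiguous nondeterministic circuits.*

## 6 Application 1: Steering an Outcome to a Target

**Problem Formulation.** A planner may want a probability to be near a prescribed value, for instance the chance that a reserve facility is used. Let $e(\mathbf x,\mathbf y)$ indicate the outcome under policy $\mathbf x$ and a uniform scenario $\mathbf y$. The task is to decide whether some policy brings $\#e(\mathbf x)$ near the target.

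**SMC Formulation.** Take $f_1=f_2=e$ and the skeleton $b_1\wedge\neg b_2$, with one threshold on each side of the target.

**Result Analysis.** By Theorem 7, the largest and smallest achievable counts can both be approximated deterministically with a 2QBF oracle. Deciding whether a value between them is achievable is exponentially harder.

**Corollary 10.** *Let $e$ have $n$ decision variables and $3n+1$ counted variables. A deterministic $\Sigma_2$ algorithm needs cost $\Omega(2^{n/2}/\sqrt n)$ to distinguish the following cases:*

- *Some policy has exactly $2^n$ models.*
- *Every policy has at most $2^{n/2}$ or at least $2^{2n}$ models.*

*Proof.* Given $f,g$ with $m=2n$, introduce a bit $j$ and a vector $\mathbf w\in\{0,1\}^n$. Let

$$e=[\,j=0\wedge\mathbf w=\mathbf 0\wedge f\,]\vee[\,j=1\wedge g\,].$$

Then $\#e=\#f+2^n\#g$. Since $e$ is monotone in $f$ and $g$, an algorithm of cost $t$ for $e$ is an algorithm of cost $2t$ for $(f,g)$.

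If $960nt^2\le2^n$, apply Theorem 3 with $R=2^n$. Here $\ell+1=2t+1\le2^{n/2}$. The input $(f^1,g)$ falls in the first case, and $(f^0,g)$ falls in the second. ∎

## 7 Application 2: Verifying Differential Privacy

**Problem Formulation.** A mechanism maps a secret bit $a$ and uniform coins to an output with distribution $p_a$. It is $\varepsilon$-differentially private if $p_a(o)\le\exp(\varepsilon)\,p_{1-a}(o)$ for all $a$ and $o$. Gaboardi, Nissim, and Purser (2020) showed that approximating the best $\varepsilon$ for a randomized circuit is NP-hard and coNP-hard.

**SMC Formulation.** A privacy violation is an output at which one count of coin sequences is much larger than another. Comparisons of counts for privacy analysis motivated Fredrikson and Jha (2014). Thresholds separating the two counts turn the comparison into the skeleton $b_1\wedge\neg b_2$.

**Result Analysis.** The decoys of Theorem 3 have equal counts, so they leak nothing. This lets the lower bound carry over.

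**Corollary 11.** *Let $4\mid n$. Consider deterministic algorithms that make global $\Sigma_2$ queries, with gates for a mechanism that has one secret bit and $3n+2$ coins. Distinguishing $2^{-n/4}$-private mechanisms from those that are not $(n/6)$-private requires cost $\Omega(2^{n/2}/\sqrt n)$.*

*Proof.* Take $m=2n$, $R=2^n$ and $B=2^{3n/4}$. The mechanism draws $\mathbf x$, $\mathbf y$ and $j\in\{0,1,2,3\}$. It outputs $\mathbf x$ in the following two cases, and $\bot$ otherwise:

- $j=0$ and $\mathbf y$ is a model of $f(\mathbf x,\cdot)$ when $a=0$, or of $g(\mathbf x,\cdot)$ when $a=1$;
- $j=1$ and $\mathbf y$ is among the first $B$ strings.

Thus

$$p_0(\mathbf x)=\frac{\#f(\mathbf x)+B}{2^{3n+2}},\qquad p_1(\mathbf x)=\frac{\#g(\mathbf x)+B}{2^{3n+2}}.$$

As before, an algorithm of cost $t$ with $960nt^2\le2^n$ is subject to Theorem 3, with $\ell+1\le2^{n/2}$.

On $(f^0,g)$, every ratio $p_0(\mathbf x)/p_1(\mathbf x)$ lies in $[1,1+2^{-n/4}]$. The two probabilities of $\bot$ are at least $1/2$ and differ by at most $2^{-3n/2-2}$. So the mechanism is $2^{-n/4}$-private. On $(f^1,g)$, the ratio at $\mathbf x^*$ is $1+2^{n/4}>\exp(n/6)$. ∎

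## 8 Conclusion

We determined how far the guarantee of XOR-SMC extends in the black-box model. Among fixed skeletons, a randomized SAT embedding exists exactly for the monotone ones. Allowing upper bounds costs one quantifier, and so does removing randomness. The two costs add up exactly when the skeleton has a window. In that case, a deterministic 2QBF algorithm of polynomial cost achieves no constant approximation, even with exact counts at individual decisions. The exact constant in the exponent of Theorem 8 and the optimal number of random bits remain open.

## Appendix A: Proof of Lemma 2

If $\alpha=0$, take $\Gamma=\exists\mathbf y\,f(\mathbf x,\mathbf y)$. Otherwise, choose a polynomially bounded integer $p$ with $(1+\varepsilon)^p>4T$, where $T=pm+s$. Choose an integer $\lambda$ with $2\alpha^p\le2^\lambda<4\alpha^p$.

Let $S$ be the set of $p$-tuples of models of $f(\mathbf x,\cdot)$. The seed $\mathbf h$ lists $T$ linear maps $h_j:\mathbb F_2^{pm}\to\mathbb F_2^\lambda$. The formula $\Gamma$ states that there are $w\in S$ and $w_1,\dots,w_T\in S\setminus\{w\}$ with $h_j(w_j)=h_j(w)$ for all $j$.

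If $\Gamma$ is false, each element of $S$ is alone in its bucket under some $h_j$. Then $|S|\le T2^\lambda<\beta^p$, so $\#f(\mathbf x)<\beta$.

If $\#f(\mathbf x)\le\alpha$, a fixed $w\in S$ has a collision under $h_j$ with probability at most $1/2$, independently for each $j$. So $\Gamma$ holds with probability at most $2^{pm-T}=2^{-s}$. ∎

## Appendix B: Proofs of Theorems 7 and 8

Throughout, the tests $\Gamma_i$ are those of Section 5 with $\eta=1/3$.

### B.1 Remaining Bounds of Theorem 7

**Claim 1:** *A monotone skeleton has a randomized $\Sigma_1$ algorithm and a deterministic $\Sigma_2$ algorithm of polynomial cost.*

Let

$$\Phi^\uparrow(\mathbf h)=\exists\mathbf x,\mathbf b:\ \phi(\mathbf b)\wedge\bigwedge_i[b_i\Rightarrow\Gamma_i(\mathbf x,\mathbf h)].$$

If there is a $c$-solution, this holds for all $\mathbf h$. At least $2/3$ of all seeds falsify $\Gamma_i(\mathbf x,\mathbf h)$ for every $i$ and $\mathbf x$ with $\#f_i(\mathbf x)\le2^{q_i-c}$. For such a seed, any witness has $\mathbf b\le\mathbf b'$, where $b_i'$ indicates that $\#f_i(\mathbf x)\ge2^{q_i-c}$. By monotonicity, $(\mathbf x,\mathbf b')$ is a $(-c)$-solution. So we may ask $\Phi^\uparrow(\mathbf h)$ for a random seed, or ask $\forall\mathbf h\,\Phi^\uparrow(\mathbf h)$.

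**Claim 2:** *A skeleton without a window has a deterministic $\Sigma_2$ algorithm of polynomial cost.*

Put $\phi^\uparrow(\mathbf b)=\bigwedge_{\mathbf b'\ge\mathbf b}\phi(\mathbf b')$ and $\phi^\downarrow(\mathbf b)=\bigwedge_{\mathbf b'\le\mathbf b}\phi(\mathbf b')$. Having no window means exactly that $\phi=\phi^\uparrow\vee\phi^\downarrow$. It suffices to treat the two parts separately and return the disjunction of the answers.

Claim 1 handles the monotone part $\phi^\uparrow$. For the other part, ask

$$\exists\mathbf x,\mathbf b,\mathbf h:\ \phi^\downarrow(\mathbf b)\wedge\bigwedge_i[\neg b_i\Rightarrow\neg\Gamma_i(\mathbf x,\mathbf h)].$$

A $c$-solution for $\phi^\downarrow$ makes this true. Conversely, any witness has $\mathbf b\ge\mathbf b'$, where $b_i'$ indicates that $\#f_i(\mathbf x)\ge2^{q_i}$. Then $(\mathbf x,\mathbf b')$ is a $0$-solution.

**Claim 3:** *A non-constant monotone skeleton has no deterministic $\Sigma_1$ algorithm of polynomial cost.*

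This is essentially the argument of Stockmeyer (1985). Take $m=2n$, all $q_i=n$ and all $f_i=f$. Suppose $n\ge c$ and that the cost is $t<2^{n-c}$.

Define records as in Theorem 3, but also record the value of each $f$-gate under each witness. Property (R3) still holds. Fitting a record now prescribes some values of $f$ and some local conditions, at most $t$ in total.

Take the first record that any function fits. Let $f^0$ have only the prescribed models. It fits the record, because deleting models preserves the local conditions. Obtain $f^1$ by making every $\mathbf y$ a model at one decision that the record does not mention. It fits the record too. The two functions give the same answers, but $f^0$ has no $(-c)$-solution and $f^1$ has a $c$-solution.

**Claim 4:** *A non-monotone skeleton has no randomized $\Sigma_1$ algorithm of polynomial cost.*

Choose $\mathbf a\le\mathbf a'$ with $\phi(\mathbf a)=1$ and $\phi(\mathbf a')=0$. Let all $q_i=0$, and set

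$$f_i\equiv1\ \text{ if }a_i=1,\qquad f_i=g\ \text{ if }a_i<a_i',\qquad f_i\equiv0\ \text{ otherwise.}\tag{1}$$

Use the $g$-cells of Theorem 3 with $R=M=2^n$ and $n\ge c$. Let $A^0$ contain one independent uniform $g$-cell for each decision. Obtain $A^1$ by deleting the cell $z$ of a uniform decision $\mathbf x^*$. Then $A^0$ has no $(-c)$-solution and $A^1$ has a $c$-solution.

Fix the random bits of an algorithm of cost $t$, and consider the first query on which its two runs differ. If this query is local, it names $\mathbf x^*$. If it is global, it is true on exactly one input, and its first witness on that input reads $z$.

Given $A^0$, the decision $\mathbf x^*$ is uniform, and the local queries and first witnesses of that run involve at most $t$ decisions. Given $A^1$, the cell $z$ is uniform among $2^n$ choices, and the first witnesses of that run read at most $t$ cells. So the runs differ with probability at most $2t/2^n$. Correctness requires this to be at least $1/3$.

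Together with Section 5, these claims establish every entry of Table 1. ∎

### B.2 Proof of Theorem 8

For the lower bound, let $t=\lfloor2^{\mu/2-c-4}/\sqrt{n+m}\rfloor$. We may assume $t\ge1$. Then $80t^2(n+m)\le2^n$ and $t+1<2^{q_1-c}$. The largest $R$ allowed in Theorem 3 satisfies

$$R>2^m/(4t)\ge2^{\max(q_1,q_2)+c}.$$

Hence $(f^0,g)$ has no $(-c)$-solution and $(f^1,g)$ has a $c$-solution. So no deterministic algorithm of cost $t$ is correct.

For the upper bound, let $\bar\Gamma_i$ be the test of Lemma 2 for $\neg f_i$, with $\alpha=2^m-2^{q_i}$, $\beta=2^m-2^{q_i-c}$ and the same $s$. Its size is $2^{O(m-q_i)}\mathrm{poly}(n,m)$. It always holds if $\#f_i(\mathbf x)\le2^{q_i-c}$. It holds with probability at most $2^{-s}$ if $\#f_i(\mathbf x)\ge2^{q_i}$. We use one of four algorithms.

- If $\mu=n$, check for each $\mathbf x$ whether $\forall\mathbf h\,\Gamma_1(\mathbf x,\mathbf h)$ is true and $\forall\mathbf h\,\Gamma_2(\mathbf x,\mathbf h)$ is false. Accept if some $\mathbf x$ passes.
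- If $\mu=q_1$, ask whether there exist $\mathbf x$, a list of $2^{q_1}$ distinct models of $f_1(\mathbf x,\cdot)$, and a seed $\mathbf h$ with $\neg\Gamma_2(\mathbf x,\mathbf h)$.
- If $\mu=m-q_1$, ask $\exists\mathbf x,\mathbf h:\neg\bar\Gamma_1(\mathbf x,\mathbf h)\wedge\neg\Gamma_2(\mathbf x,\mathbf h)$.
- If $\mu=m-q_2$, ask $\forall\mathbf h\,\exists\mathbf x:\Gamma_1(\mathbf x,\mathbf h)\wedge\bar\Gamma_2(\mathbf x,\mathbf h)$.

By Lemma 2, each algorithm accepts if there is a $c$-solution. Acceptance in turn gives a decision with $\#f_1(\mathbf x)>2^{q_1-c}$ and $\#f_2(\mathbf x)<2^{q_2}$. To see this in the last case, use a seed that falsifies each test at every decision where its count is at most its $\alpha$. Such a seed exists because $2^{n+1-s}<1$. ∎

## Appendix C: Proofs of Corollary 5 and Proposition 9

### C.1 Proof of Corollary 5

For each $n\ge2$, the oracle encodes functions $f_n,g_n$ with $m=2n$, initially zero. We maintain that each count is either $2^n$ or at most $2^{n/2}$. Deciding which of the two holds, for a given function and decision, is then an SBP language. Hence

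$$L=\{1^n:\exists\mathbf x\ \ \#f_n(\mathbf x)=2^n\text{ and }\#g_n(\mathbf x)\ne2^n\}$$

lies in $\mathrm{NP}^{\mathrm{SBP}}$.

Enumerate the clocked $\mathrm P^{\Sigma_2^p}$ oracle machines. For each one, choose a large $n$ beyond all lengths accessible at earlier stages. With the rest of the oracle fixed, the machine on input $1^n$ is a deterministic $\Sigma_2$ algorithm of polynomial cost for $(f_n,g_n)$. Theorem 3 with $R=2^n$ gives two admissible settings that produce the same output but disagree on whether $1^n\in L$. Keep the one on which the machine errs. ∎

### C.2 Proof of Proposition 9

For the first part, take a formula $\exists\mathbf x\forall\mathbf y\,\neg g(\mathbf x,\mathbf y)$. Add $\lceil c\rceil$ dummy counted variables, so that every count of $g$ is zero or at least $2^c$. Apply substitution (1) with all $q_i=0$. If the formula is true, there is a $c$-solution. Otherwise, there is no $(-c)$-solution.

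For the second part, recall that a nondeterministic circuit is unambiguous if each input has at most one witness. Suppose that the algorithm exists and that every language in $\mathrm{EXP}^{\Sigma_2^p}$ has such circuits of polynomial size.

Let $L\in\mathrm{PSPACE}$. By Shamir (1992) and sequential repetition, $L$ has an interactive proof with perfect completeness, soundness error below $2^{-2\lceil c\rceil}$, and an honest prover that runs in polynomial space. Let the verifier use $p\ge\lceil c\rceil$ coins. The graph of the prover's next-bit function is in PSPACE. So there is a polynomial-size circuit $W$ that accepts exactly one pair (bit, witness) for each history, and that bit is the honest prover's.

Let $\mathbf x$ describe a circuit $W_{\mathbf x}$ of this size. Define two functions.

- A model of $g(\mathbf x,\cdot)$ consists of a history, two distinct pairs that $W_{\mathbf x}$ accepts at that history, and $\lceil c\rceil$ dummy bits.
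- A model of $f(\mathbf x,\cdot)$ consists of the verifier's coins and one pair for each prover bit. Each pair must be accepted by $W_{\mathbf x}$ at the history preceding it, and the verifier must accept the resulting transcript.

Pad with variables forced to zero so that $f$ and $g$ have the same $m$. Set $f_1=f$, $f_2=g$, $q_1=p-\lceil c\rceil$ and $q_2=0$.

For an input in $L$, the circuit $W$ gives $\#f=2^p$ and $\#g=0$, so there is a $c$-solution. Now take an input outside $L$. Each $\mathbf x$ either has $\#g(\mathbf x)\ge2^c$, or $W_{\mathbf x}$ accepts at most one pair per history. In the latter case it defines a partial prover strategy, and soundness gives $\#f(\mathbf x)<2^{q_1-c}$. So there is no $(-c)$-solution.

Thus $\mathrm{PSPACE}\subseteq\mathrm P^{\Sigma_2^p}$, and padding gives $\mathrm{EXPSPACE}\subseteq\mathrm{EXP}^{\Sigma_2^p}$. But in exponential space one can search for the first truth table that has no nondeterministic circuit of size $2^{n/2}$, and such tables exist for large $n$ by counting. This contradicts the assumed circuit upper bound. ∎
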